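# A Short Proof of the Nishimura–Ok Theorem on Variational Inequalities in Hilbert Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nishimura and Ok proved that a generalized variational inequality on a weakly compact and convex sublattice $K$ of a separable Hilbert lattice has a maximal solution, provided that its correspondence $\Gamma$ is compact-valued and $\mathrm{id}_K-\lambda\Gamma$ is upper order-preserving for some positive function $\lambda$. This note gives a short, self-contained proof. A single increasing sequence produces a maximal subsolution, and a single projection shows that it is a solution. The argument uses no fixed point theorem, no order completeness and no form of Zorn's Lemma, and it does not presuppose that metric projections preserve order. Separability is not needed, and the values of $\Gamma$ need only be weakly compact.

*Mathematics Subject Classification:* 49J40, 90C33, 46B42.
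*Keywords:* Variational inequalities, Hilbert lattices, subsolutions.

## 1 Introduction

The usual way to solve a variational inequality is to turn it into a fixed point problem. Let $K$ be a closed and convex subset of a Hilbert space $X$, and $\Gamma:K\rightrightarrows X$ a correspondence. One looks for $x\in K$ and $y\in\Gamma(x)$ with

$$\langle y,z-x\rangle\ge 0\quad\text{for every } z\in K.$$

For any positive function $\lambda$, such points $x$ are the fixed points of $f:=\Pi_K\circ(\mathrm{id}_K-\lambda\Gamma)$, where $\Pi_K$ is the metric projection onto $K$. Nishimura and Ok (2012) showed that order can take the place of continuity in this scheme. Their main result, Theorem 3.1 of that paper, gives a maximal solution when $X$ is a separable Hilbert lattice, $K$ is a weakly compact and convex sublattice, $\Gamma$ is compact-valued, and $\mathrm{id}_K-\lambda\Gamma$ is upper order-preserving.

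Their proof has three layers. The first shows that $K$ contains the suprema and infima of all its nonempty subsets, by means of separability, the order continuity of the norm and the Eberlein–Šmulian theorem. The second is the theorem of Isac (1995) that $\Pi_K$ preserves order. The third is a fixed point argument in the tradition of Smithson (1971) and Fujimoto (1984): the finite intersection property provides upper bounds for chains in the set of points $x$ that lie below some member of $f(x)$, and Zorn's Lemma is applied to this set.

The related work known to us keeps this design. Li and Yao (2011) and Li and Ok (2012) use projections to obtain maximum and minimum solutions, and Németh and Németh (2012) characterize order-preserving projections for general cones in Euclidean spaces. The shortest route to the theorem that we can assemble from the literature joins Isac's theorem to the fixed point theorem of Tietz (2022, Theorem 2.8), or to that of Kono and Voorneveld (2026, Theorem 3). This already removes separability. Written out in full, however, it still has to prove that $\Pi_K$ preserves order, that chains in $K$ have suprema, and that a chain dominated pointwise by a value of $f$ has an upper bound in that value, before it can apply Zorn's Lemma.

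Our proof does not use $f$. We call $x$ a *subsolution* if the variational inequality holds at the test points that lie below $x$. Subsolutions pass to increasing limits, by taking limits in the inequality that defines them. A maximal subsolution then exists for a metric reason: if $\mathbf 0\preccurlyeq x\preccurlyeq z$, then $\|z-x\|^2\le\|z\|^2-\|x\|^2$, so a positive subsolution of nearly largest norm has almost no room above it. The same observation supplies a first subsolution. Finally, one projection shows that a maximal subsolution is a solution. Beyond the basic identities of vector lattices, the only theorem we quote is the existence of a nearest point in a closed convex set.

The ingredients have a history. The strategy is that of Perron (1923). Subsolutions of this kind are standard for elliptic variational inequalities; see Le (2001), Carl, Le and Motreanu (2007), and Tietz (2022), who combines them with his fixed point theorem. Lemma 2.1 below is an instance of the argument behind the ordering principle of Brézis and Browder (1976). The comparison in Step 3 of our proof is the classical device of testing with positive parts, as in Brézis and Stampacchia (1968), and it does the job that Isac's theorem did. Our contribution is to combine these into a direct proof.

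Section 2 collects the elementary facts we need, and Section 3 proves the theorem. Section 4, which is not needed for that proof, derives the other three theorems of Section 3 of Nishimura and Ok (2012) in a few lines each.

## 2 Preliminaries

**Hilbert Lattices.** A **Hilbert lattice** is a real Hilbert space $X$ with a vector lattice order $\succcurlyeq$ such that $|a|\succcurlyeq|b|$ implies $\|a\|\ge\|b\|$. Here $a^+:=a\vee\mathbf 0$, $a^-:=(-a)^+$ and $|a|:=a^++a^-$. A **sublattice** is a nonempty subset closed under $\vee$ and $\wedge$. In every vector lattice, $a=a^+-a^-$ and

$$x-x\wedge z=(x-z)^+=x\vee z-z. \tag{1}$$

In a Hilbert lattice we also have

$$\langle a,b\rangle\ge0\ \text{ whenever } a,b\succcurlyeq\mathbf 0,\qquad\text{and}\qquad\langle a,a^+\rangle=\|a^+\|^2\ \text{ for every } a. \tag{2}$$

Indeed, for $a,b\succcurlyeq\mathbf 0$ we have $|a-b|\preccurlyeq a+b$, so $\|a-b\|\le\|a+b\|$, which is the first claim. The second holds because $a^+-a^-$ and $a^++a^-$ have the same norm, so that $\langle a^+,a^-\rangle=0$. Finally, as $|a^+-b^+|\preccurlyeq|a-b|$, the map $a\mapsto a^+$ is continuous. In particular, order inequalities pass to limits.

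Unless we say otherwise, convergence, closedness, boundedness and compactness refer to the norm.

**Maximal Elements.** A point $x\in S$ is **maximal** in $S$ if $z\in S$ and $z\succcurlyeq x$ imply $z=x$.

**Lemma 2.1.** *Let $S$ be a bounded subset of a Hilbert lattice that contains the limit of each of its convergent increasing sequences. Then every $x_0\in S$ lies below a maximal element of $S$.*

*Proof.* After a translation we may assume $x_0=\mathbf 0$. For $n=1,2,\dots$, choose $x_n\in S$ with $x_n\succcurlyeq x_{n-1}$ and

$$\|x_n\|^2\ge\sup\{\|z\|^2: z\in S,\ z\succcurlyeq x_{n-1}\}-1/n^2.$$

If $z\in S$ and $z\succcurlyeq x_n$, then $\langle x_n,z-x_n\rangle\ge0$ by (2), and hence

$$\|z-x_n\|^2\le\|z\|^2-\|x_n\|^2\le 1/n^2.$$

Taking $z=x_k$ with $k\ge n$ shows that $(x_n)$ is Cauchy. Its limit $x$ belongs to $S$ and lies above every $x_n$. Any $z\in S$ with $z\succcurlyeq x$ is therefore within $1/n$ of $x_n$ for all $n$, so $z=x$. ∎

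**Generalized Variational Inequalities.** Let $K$ be a nonempty, closed and convex subset of a Hilbert lattice $X$. Correspondences have nonempty values. Given $\Gamma:K\rightrightarrows X$, a **solution** to $\mathbf{GVI}(K,\Gamma)$ is an $x\in K$ for which some $y\in\Gamma(x)$ satisfies $\langle y,z-x\rangle\ge0$ for every $z\in K$. A correspondence $\Psi$ is **upper order-preserving** if, whenever $x'\succcurlyeq x$ and $u\in\Psi(x)$, there is a $v\in\Psi(x')$ with $v\succcurlyeq u$.

We shall use the projection theorem (Kinderlehrer and Stampacchia (1980), Chapter I): every $u\in X$ has a nearest point $p$ in $K$, and this point satisfies

$$\langle u-p,z-p\rangle\le0\quad\text{for every } z\in K. \tag{3}$$

## 3 Generalized Variational Inequalities

Since weakly compact sets are closed and bounded, the following statement contains Theorem 3.1 of Nishimura and Ok (2012).

**Theorem 3.1.** *Let $X$ be a Hilbert lattice and $K$ a closed, bounded and convex sublattice of $X$. Let $\Gamma:K\rightrightarrows X$ be compact-valued, and suppose that $\Psi:=\mathrm{id}_K-\lambda\Gamma$ is upper order-preserving for some $\lambda:K\to\mathbb R_{++}$. Then $\mathbf{GVI}(K,\Gamma)$ has a maximal solution.*

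*Proof.* Writing $u=x-\lambda(x)y$, we see that $x\in K$ is a solution exactly when some $u\in\Psi(x)$ satisfies

$$\langle u-x,z-x\rangle\le0\quad\text{for every } z\in K. \tag{4}$$

Call $x\in K$ a **subsolution**, with **witness** $u\in\Psi(x)$, if

$$\langle u-x,(x-z)^+\rangle\ge0\quad\text{for every } z\in K, \tag{5}$$

and let $S$ be the set of subsolutions. By (1), this is just (4) at the test points $x\wedge z$. Thus $S$ contains every solution.

*Step 1: $S$ is nonempty.* Lemma 2.1, applied to $-K$, gives a minimal element $m$ of $K$. For every $z\in K$ we have $m\wedge z=m$ by minimality, that is, $(m-z)^+=\mathbf 0$. So $m\in S$.

*Step 2: If $(x_n)$ is an increasing sequence in $S$ with limit $x$, then $x\in S$.* Let $u_n$ be a witness for $x_n$. As $x\in K$ and $x\succcurlyeq x_n$, there is a $v_n\in\Psi(x)$ with $v_n\succcurlyeq u_n$. By (2) and (5),

$$\langle v_n-x_n,(x_n-z)^+\rangle\ge0\quad\text{for every } z\in K.$$

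Since $\Psi(x)$ is compact, a subsequence of $(v_n)$ converges to some $v\in\Psi(x)$. Passing to the limit shows that $v$ is a witness for $x$.

*Step 3: If $u$ is a witness for $x\in S$, and $p$ is the point of $K$ nearest to $u$, then $p\succcurlyeq x$ and $p\in S$.* Put $d:=(x-p)^+$. Taking $z=x\vee p$ in (3) and $z=p$ in (5), we get

$$\|d\|^2=\langle x-p,d\rangle=\langle u-p,d\rangle-\langle u-x,d\rangle\le0.$$

Hence $p\succcurlyeq x$, so there is a $v\in\Psi(p)$ with $v\succcurlyeq u$. By (1), (2) and (3),

$$\langle v-p,(p-z)^+\rangle\ge\langle u-p,p-p\wedge z\rangle\ge0\quad\text{for every } z\in K,$$

that is, $p\in S$.

By Steps 1 and 2 and Lemma 2.1, $S$ has a maximal element $x$. For this $x$, Step 3 forces $p=x$, and then (3) is (4). So $x$ is a solution, and it is a maximal one because $S$ contains every solution. ∎

**Remark 3.1.** Lemma 2.1 may be started from any point of $S$. Under the hypotheses of Theorem 3.1, therefore, every subsolution lies below a maximal solution.

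**Remark 3.2.** It is enough that the values of $\Gamma$ be weakly compact. In Step 2, the sequence $(v_n)$ is then bounded, so a subsequence converges weakly to some $v\in\Psi(x)$. As $x_n$ and $(x_n-z)^+$ converge in norm, the inner products still converge. Compactness is used nowhere else.

## 4 Applications

The next three results recover Theorems 3.2, 3.3 and 3.4 of Nishimura and Ok (2012), respectively.

**A Fixed Point Theorem.** The fixed point theorem that underlies the original proof is here a consequence.

**Corollary 4.1.** *Let $K$ be a closed, bounded and convex sublattice of a Hilbert lattice. Every compact-valued and upper order-preserving $f:K\rightrightarrows K$ has a fixed point.*

*Proof.* Apply Theorem 3.1 with $\Gamma:=\mathrm{id}_K-f$ and $\lambda:=1$. Then (4) holds for some $x\in K$ and $u\in f(x)$, and taking $z=u$ gives $u=x$. ∎

**The Case of Unbounded Domain.** Steps 2 and 3 do not use the boundedness of $K$, so they also apply under an order-theoretic coercivity condition.

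**Corollary 4.2.** *Assume the hypotheses of Theorem 3.1, except that $K$ need not be bounded. Suppose there are $x_\circ\preccurlyeq x^\circ$ in $K$ such that every element of $\Gamma(x^\circ)$ is $\succcurlyeq\mathbf 0$, and either some element of $\Gamma(x_\circ)$ is $\preccurlyeq\mathbf 0$ or $x_\circ$ is the minimum of $K$. Then $\mathbf{GVI}(K,\Gamma)$ is solvable.*

*Proof.* In either case $x_\circ$ is a subsolution. The set $S':=\{x\in S:x_\circ\preccurlyeq x\preccurlyeq x^\circ\}$ is thus nonempty and bounded, so it has a maximal element $x$ by Step 2 and Lemma 2.1. Take $u$ and $p$ as in Step 3, so that $p\in S$ and $p\succcurlyeq x$. The point $u$ lies below some element of $\Psi(x^\circ)$, and hence below $x^\circ$. With $d:=(p-x^\circ)^+$, taking $z=p\wedge x^\circ$ in (3) gives

$$\|d\|^2=\langle p-x^\circ,d\rangle\le\langle p-u,d\rangle\le0.$$

So $p\in S'$. By maximality $p=x$, and (3) is (4). ∎

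**Parametric Generalized Variational Inequalities.** Comparative statics reduces to the fact that a solution to one problem is a subsolution to another.

**Corollary 4.3.** *Let $K$ be a closed, bounded and convex sublattice of a Hilbert lattice $X$, and $\Theta$ a poset. Let $\Gamma:K\times\Theta\rightrightarrows X$ be such that each $\Gamma(\cdot,\theta)$ satisfies the hypotheses of Theorem 3.1. Suppose that whenever $\theta'\succcurlyeq\theta$ and $y\in\Gamma(x,\theta)$, there is a $y'\in\Gamma(x,\theta')$ with $y'\preccurlyeq y$. Then the set of solutions to $\mathbf{GVI}(K,\Gamma(\cdot,\theta))$ is nonempty for each $\theta$, and is upper order-preserving in $\theta$.*

*Proof.* Nonemptiness is Theorem 3.1. In terms of $y$, condition (5) reads $\langle y,(x-z)^+\rangle\le0$ for every $z\in K$, and by (2) this persists when $y$ is lowered. If $\theta'\succcurlyeq\theta$, a solution for $\theta$ is therefore a subsolution for $\theta'$. By Remark 3.1, it lies below a solution for $\theta'$. ∎
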